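# Runge-Kutta Means Beyond the First Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression with a $q$-times integrated Wiener prior is known, for $q\le4$, to reproduce one step of a Runge-Kutta method of order $q$. The match is lost when inference continues into the second step. We construct explicit Runge-Kutta methods for which it is never lost: at constant step size, every iterate is the mean of the same noise-free model, conditioned on all evaluations so far. The highest order with this property is exactly $2q-1$, for every $q\ge2$. For variable step sizes we prove a converse. Up to a polynomial term in the covariance, integrated Wiener processes are the only nontrivial priors with Runge-Kutta means on all meshes. We determine which methods admit such a model. The classical fourth-order method does not.

## 1 Introduction

A probabilistic solver for an ordinary differential equation (ODE) treats evaluations of the vector field as observations of the derivative of a Gaussian process (GP). Schober, Duvenaud and Hennig [1] showed that, for $q=1,2,3$, the posterior mean of a $q$-times integrated Wiener process can equal one step of a Runge-Kutta (RK) method of order $q$. They asked how to pass order three, and what to do after the first step. Each of their three options for the second question gives something up. Restarting yields no joint posterior. Treating the RK iterates as data removes the accumulated uncertainty. Continuing the inference loses the RK means.

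Later work has kept this trade-off. Schober, Särkkä and Hennig [2] found a one-step match for $q=4$ and identified the continued filter with a multistep method, whose convergence is studied in [3]. Wang, Cockayne and Oates [4, §1.2.2] note that the identification with RK methods ends after one iteration. Randomized integrators [5] perturb an RK method in every step, but do not arise from conditioning a prior. In quadrature, Diaconis [6] asked which classical rules are posterior means, and Bayes-Sard cubature [7] recovers rules on a fixed set of points. A solver is more constrained, because one prior has to serve a growing set of points.

We show that the trade-off can be avoided, and determine how far. At constant step size, the unchanged model of [1] reproduces *all* steps of a suitable explicit method of order $2q-1$, and of no method of higher order. Its variance grows with every step. For $q=2$, three stages suffice.

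If step sizes may vary, we allow any continuous covariance and observation noise. Requiring RK means then determines the covariance up to scale and a polynomial term, and it determines how the posterior variance grows. It excludes noise-free regression and most standard methods. With noise, every even order from four upward is attained.

## 2 Background

Consider $\dot x=f(x,t)$, $x(0)=x_0$, with $f$ smooth. We use scalar notation; systems are treated by coordinates. On a mesh $0=t_0<t_1<\cdots$ with steps $h_n=t_n-t_{n-1}$, an explicit *RK method* with $s$ stages computes
$$
y_{n,i}=f\Big(x_{n-1}+h_n\sum_{j<i}w_{ij}y_{n,j},\ t_{n-1}+c_ih_n\Big),\qquad x_N=x_0+\sum_{n\le N}h_n\,b^\top y_n. \tag{1}
$$
It has *order* $p$ if its local error is $O(h^{p+1})$. Throughout, $\sum b_i=1$, $c_1=0$, and the *abscissae* $c_i$ lie in $[0,1]$, as in [1].

The remainder of the underlying quadrature rule is
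$$R\phi=\int_0^1\phi-\sum_i b_i\phi(c_i).$$
Its *quadrature order* $d$ is the least integer with $R(t^d)\ne0$. Taking $f$ independent of $x$ shows that $p\le d$. The *Peano kernels* on $[0,1]$ are
$$
K_j(u)=\frac{R[(\cdot-u)_+^{j-1}]}{(j-1)!}=\frac{(1-u)^j}{j!}-\sum_i b_i\frac{(c_i-u)_+^{j-1}}{(j-1)!}.
$$
They satisfy
$$
K_{j+1}'=-K_j,\qquad \int_0^1K_j=\frac{R(t^j)}{j!},\qquad K_j(0)=K_j(1)=0\quad(2\le j\le d), \tag{2}
$$
and Taylor's formula gives $R\phi=\int_0^1K_j\phi^{(j)}$ for $j\le d$.

For a given $q$, put $\kappa_i=(-1)^qK_{2q}(c_i)$. At the largest abscissa $c_*$ we have $K_{2q}(c_*)=(1-c_*)^{2q}/(2q)!$, so
$$
\kappa=0\ \Longrightarrow\ c_*=1. \tag{3}
$$
If $d\ge q$, the choice $\phi=K_{2q}$, $j=q$ gives, with the $L^2[0,1]$ norm,
$$
(-1)^qR(K_{2q})=\|K_q\|^2>0,\qquad\text{and hence}\qquad (-1)^q\frac{R(t^{2q})}{(2q)!}=\|K_q\|^2+b^\top\kappa. \tag{4}
$$

The *$q$-times integrated Wiener process* with onset $-\tau$ is
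$$x(t)=\sigma\int_{-\tau}^t\frac{(t-u)^q}{q!}\,dB_u .$$
The solver of [1] conditions it on $x(0)=x_0$ and $\dot x(t_{n-1}+c_ih_n)=y_{n,i}$, without noise, and lets $\tau\to\infty$. We call this model $\mathrm{IWP}(q)$. "Posterior" always refers to such a regression model; see [4] for how this differs from conditioning on $f$.

## 3 Results

### 3.1 What a continued solver should satisfy

**One model for all steps.** Let $h_n=h$. We say that $\mathrm{IWP}(q)$ *continues* an RK method if, for all sufficiently large $N$ and every ODE, the posterior mean of $x(t_N)$ given $x_0,y_1,\dots,y_N$ is $x_N$. Every evaluation enters the regression, and no iterate after $x_0$ does.

**Distinct observation times.** Noise-free regression needs distinct times, so the definition includes that the $c_i$ are distinct and lie in $[0,1)$. A field $f(t)$ can then produce any data. Continuation therefore means that the regression weights equal the weights in (1).

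**Placement of the stages.** The first stage of each step is evaluated at the posterior mean. The others are placed by the tableau, as is the last stage of the third-order method in [1]. Section 3.6 shows that this freedom is necessary.

### 3.2 A criterion for continuation

**Lemma 1.** *Let the abscissae be distinct points of $[0,1)$. Then $\mathrm{IWP}(q)$ continues the method if and only if $d\ge q$ and the periodic extension of $(-1)^qK_q$ has a $1$-periodic $q$-fold antiderivative $M$ with $M(c_i)=0$ for all $i$.*

*In that case $d\ge q+1$, and for every $N$ with $Ns\ge q$ the posterior of $x(t_N)$ is*
$$
\mathcal N\big(x_N,\ N\sigma^2h^{2q+1}\|K_q\|^2\big). \tag{5}
$$

*Proof.* Rescale to $h=1$. Let $\theta_l$ be the $Ns\ge q$ observation times. The limiting posterior mean is $x_0+\sum_l\omega_l\dot x(\theta_l)$, where $\omega$ minimizes the $L^2[0,N]$ norm of
$$
G_\omega(u)=\frac{(N-u)^q}{q!}-\sum_l\omega_l\frac{(\theta_l-u)_+^{q-1}}{(q-1)!}
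$$
among rules on $[0,N]$ that are exact for degrees below $q$. The variance is $\sigma^2\|G_\omega\|^2$. This is the classical link to Sard's best quadrature [8, 9, 10], and Supplement A derives it.

The RK weights are feasible exactly when $d\ge q$. In that case $G_\omega$ is the periodic extension $G$ of $K_q$. Put
$$F(t)=\int_0^t\frac{(t-u)^{q-1}}{(q-1)!}G(u)\,du.$$
The normal equations say that the RK weights are optimal if and only if $\sum v_lF(\theta_l)=0$ for every $v$ that annihilates the polynomials of degree below $q$. Equivalently, $F$ agrees with such a polynomial at all $\theta_l$. Equivalently again, some $q$-fold antiderivative $M$ of $(-1)^qG$ vanishes at all $\theta_l$.

A periodic $M$ as in the statement meets this condition for every $N$, which gives (5). Conversely, suppose the condition holds for one $N$ with $(N-1)s\ge q$. Then $M(t+1)-M(t)$ is a polynomial of degree below $q$ with at least $q$ zeros, so $M$ is periodic. Finally, periodicity of $M^{(q-1)}$ gives $\int_0^1K_q=0$, so $d\ge q+1$. ∎

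If $q\ge2$ and $d\ge2q-1$, the candidate for $M$ is explicit:
$$
M(u)=K_{2q}(u)-(1-u)K_{2q}(0). \tag{6}
$$
Indeed, by (2), $M$ vanishes at $0$ and $1$, $M'$ equals $K_{2q}(0)$ at both points, and the derivatives of orders $2,\dots,2q-2$ vanish at both. So $M$ extends to a periodic $C^{2q-2}$ function with $M^{(q)}=(-1)^qK_q$. It remains to make it vanish at the abscissae.

### 3.3 A Gauss-Markov model matching every step of a third-order method

**Theorem 1.** *$\mathrm{IWP}(2)$ continues an explicit RK method with three stages and order three.*

*Proof.* For distinct $0,u,v$ with $u\ne2/3$ there is a third-order method with these abscissae [1, Table 1]. Its last weight is $b_3=(2-3u)/(6v(v-u))$. Write $U=1-u$ and $V=1-v$. Then
$$
24K_4(0)=4R(t^3)=4\int_0^1t(t-u)(t-v)\,dt=\tfrac13-\tfrac23(U+V)+2UV .
$$
Let $0<u<v<1$. The condition $M(v)=0$ in (6) says that this number equals $V^3$, that is,
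$$
U=\frac{1-2V-3V^3}{2(1-3V)}. \tag{7}
$$
Given (7), the condition $M(u)=0$ reads $U^4-4b_3(U-V)^3=UV^3$. After division by $U-V$ it becomes
$$
3(1-V)\,U\,(U^2+UV+V^2)=2(3U-1)(U-V). \tag{8}
$$
For $V\in[1/6,1/5]$, the numerator in (7) lies in $[0.576,0.653]$ and the denominator in $[0.8,1]$. Hence $0.18<u<0.43$, and the parameters are admissible.

At $V=1/6$ we have $U=47/72$, and the two sides of (8) are $0.918\ldots<0.931\ldots$. At $V=1/5$ we have $U=18/25$, and they are $1.213\ldots>1.206\ldots$. So (8) has a root in between, and Lemma 1 applies. ∎

### 3.4 The highest order for every integrated Wiener process

**Theorem 2.** *Every method continued by $\mathrm{IWP}(q)$ has order at most $2q-1$, and $\mathrm{IWP}(1)$ continues none. For every $q\ge2$, $\mathrm{IWP}(q)$ continues an explicit method of order $2q-1$ with nonnegative weights $b_i$ and $(2q-2)^2+1$ stages.*

The construction needs a function (6) that vanishes at its own knots and has spare zeros for auxiliary stages. The next lemma supplies it. Supplement B proves it by a fixed-point argument.

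**Lemma 2.** *Let $q\ge2$ and $\ell\ge0$. There is a quadrature rule with $d\ge2q-1$, nonnegative weights and $2q-1+\ell$ distinct abscissae in $[0,1)$, including $0$, such that (6) vanishes at all abscissae and at $\ell$ further points of $(0,1)$.*

*Proof of Theorem 2.* Suppose a continued method has $d\ge2q$. By (2), the periodic extension of $K_{2q}$ is a $q$-fold antiderivative of that of $(-1)^qK_q$. It differs from the $M$ of Lemma 1 by a periodic polynomial, hence by a constant. Both functions vanish at $c_1=0$, so they are equal and $\kappa=0$. This contradicts (3). Thus $p\le d\le2q-1$. Since also $d\ge q+1$, the case $q=1$ is impossible.

For existence, put $p=2q-1$ and apply Lemma 2 with $\ell=(p-1)(p-2)/2$. We turn the rule into an RK method by the classical device of Picard sweeps. Split the $\ell$ further points into groups $A_2,\dots,A_{p-1}$ with $|A_j|=j-1$. In a step from $(x_0,0)$, evaluate $f(x_0,0)$ and put $P_1(\theta)=x_0+\theta hf(x_0,0)$. For $j=2,\dots,p-1$:

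1. Evaluate $f(P_{j-1}(\theta),\theta h)$ for $\theta\in A_j$.
2. Let $Q_j$ be the polynomial of degree below $j$ that interpolates these values and takes the value $f(x_0,0)$ at $0$.
3. Put $P_j(\theta)=x_0+h\int_0^\theta Q_j$.

By induction, $P_j(\theta)=x(\theta h)+O(h^{j+1})$ uniformly on $[0,1]$, because the data error and the interpolation error of $Q_j$ are both $O(h^j)$.

Finally, evaluate $f$ along $P_{p-1}$ at the nonzero abscissae of the rule, and apply the rule. These slopes have error $O(h^p)$ and $d\ge p$, so the local error is $O(h^{p+1})$.

This is an explicit RK method with $p+2\ell=(p-1)^2+1$ distinct abscissae in $[0,1)$. The auxiliary stages have weight zero and do not change the kernels. So (6) vanishes at every abscissa, and Lemma 1 applies. ∎

The methods of Theorems 1 and 2 have $s\ge q$, so (5) holds from the first step on.

### 3.5 Variable step sizes determine the prior

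We now drop the Wiener assumption. A *model* on $[0,T]$ is a process $x(t)=X+\int_0^tZ$, where $(X,Z)$ is jointly Gaussian and $Z$ has continuous mean and continuous covariance $k$. A step $I=[a,a+h]$ observes
$$
y_{I,i}=Z(a+c_ih)+\varepsilon_{I,i},\qquad \varepsilon_I\sim\mathcal N(0,\Lambda_I).
$$
The noise is independent between steps and independent of $(X,Z)$. The matrices $\Lambda_I\succeq0$ are uniformly bounded and otherwise arbitrary functions of $I$. Abscissae may now repeat or equal $1$. An improper prior that becomes proper after fixed starting steps is covered by taking the posterior after those steps as the model.

The model has *RK means on all meshes* if, for all $0=t_0<\dots<t_N\le T$ with steps $I_n$,
$$
\mathbb E[x(t_N)\mid y_{I_1},\dots,y_{I_N}]=\mathbb EX+\sum_n h_n\,b^\top y_{I_n}.
$$
It is *trivial* if the posterior variance of $x(t_N)$ is always $\operatorname{Var}X$, so that it reports no discretization error. Write
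$$
k_q(t,u)=\int_0^{\min(t,u)}\frac{(t-v)^{q-1}(u-v)^{q-1}}{(q-1)!^2}\,dv
$$
for the covariance of the derivative of the $q$-times integrated Wiener process with $\tau=0$ and $\sigma=1$.

**Theorem 3.** *If a nontrivial model has RK means on all meshes, then $d=2q$ is even, $(-1)^qR(t^{2q})>0$, and for some $\sigma>0$:*

*(a) $k-\sigma^2k_q$ is a polynomial of degree below $2q$ in each argument;*

*(b) $\Lambda_Ib=\sigma^2|I|^{2q-1}\kappa$ for every step $I$;*

*(c) the posterior variance of $x(t_N)$ is $\ \operatorname{Var}X+\sigma^2\dfrac{|R(t^{2q})|}{(2q)!}\sum_nh_n^{2q+1}$.*

*A method has such a model if and only if $d=2q$ is even and either $\kappa=0$ or $b^\top\kappa>0$. In the latter case the $\Lambda_I$ can be positive definite.*

*Proof.* Let $R_I$ be the remainder of the rule scaled to $I$, and let $\rho(u)=\operatorname{Cov}(X,Z(u))$. The error of the estimate is
$$X-\mathbb EX+\sum_n\big(R_{I_n}Z-h_nb^\top\varepsilon_{I_n}\big).$$
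It must be uncorrelated with every observation. For the $i$-th observation time $u$ of step $m\le N$, this means
$$
\rho(u)+\sum_{n\le N}R_{I_n}k(\cdot,u)=h_m(\Lambda_{I_m}b)_i. \tag{9}
$$

*Step 1: the steps decouple.* We claim that
$$
R_Ik(\cdot,u)=0\quad\text{whenever } u \text{ is not in the interior of } I. \tag{10}
$$
If $u<\min I$, take a mesh that contains $u$ and has last step $I$. Since $c_1=0$, $u$ is an observation time. Subtract the identities (9) for $N$ and $N-1$ steps.

If $\max I<u<T$, fix the last step to be $[u,T]$. By (9), the sum of the remainders of $k(\cdot,u)$ over a partition of $[0,u]$ does not depend on the partition. It tends to zero under refinement, since $k$ is continuous and $\sum b_i=1$. So it is always zero. Keep $I$ as one cell and refine the others to obtain (10). The boundary cases follow by continuity.

Now (9) reduces to $\rho(u)+R_Ik(\cdot,u)=h(\Lambda_Ib)_i$. Shrinking $I=[u,u+h]$ gives $\rho=0$. Hence
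$$
R_Ik(\cdot,a+c_ih)=h(\Lambda_Ib)_i. \tag{11}
$$
By (10), remainders of different steps are uncorrelated. The posterior variance is therefore
$$
\operatorname{Var}X+\sum_n\big[\operatorname{Var}(R_{I_n}Z)+h_n^2\,b^\top\Lambda_{I_n}b\big]. \tag{12}
$$

*Step 2: the covariance is piecewise polynomial.* Suppose a continuous $\phi$ has $R_I\phi=0$ on all subintervals $I$ of an interval. If $\phi$ is smooth, the leading term as $|I|\to0$ gives $\phi^{(d)}=0$. Mollification preserves the hypothesis, so in general too $\phi$ is a polynomial of degree below $d$.

By (10) and symmetry, $k$ is such a polynomial in each variable separately on the triangle $t>u$. By Lagrange interpolation it is a bivariate polynomial on each rectangle in the triangle. Since the triangle is connected, it is one polynomial $P$ there, of degree below $d$ in each argument. Thus
$$
k(t,u)=P(u,t)+J(t,u)\,\mathbf 1_{t>u},\qquad J(t,u)=P(t,u)-P(u,t)=\sum_{j<d}J_j(u)\frac{(t-u)^j}{j!}.
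$$
If $J=0$, then $k$ is a polynomial annihilated by every $R_I$, and (11) and (12) make the model trivial. So $J\ne0$. Since $J$ is antisymmetric, the least $j$ with $J_j\not\equiv0$ is odd. Call it $2q-1$. Then $d\ge2q$.

*Step 3: positivity fixes the order.* For $I=[a,a+h]$ and $\theta\in[0,1]$,
$$
R_Ik(\cdot,a+\theta h)=\sum_jJ_j(a+\theta h)\,h^{j+1}K_{j+1}(\theta)=J_{2q-1}(a)\,h^{2q}K_{2q}(\theta)+O(h^{2q+1}). \tag{13}
$$
Choose $a\in(0,T)$ with $\lambda=(-1)^qJ_{2q-1}(a)\ne0$. From (4), (11) and (13),
$$
\operatorname{Var}(R_IZ)=\lambda h^{2q+1}\|K_q\|^2+O(h^{2q+2}),\qquad h^2b^\top\Lambda_Ib=\lambda h^{2q+1}b^\top\kappa+O(h^{2q+2}). \tag{14}
$$
Both left sides are nonnegative. So $\lambda>0$, and then $b^\top\kappa\ge0$. Now (4) gives $(-1)^qR(t^{2q})>0$, which forces $d=2q$.

Only one term of $J$ remains. Since $J$ has degree below $2q$ in $u$, the coefficient $J_{2q-1}$ is a constant $(-1)^q\sigma^2$. For $k_q$, the corresponding difference is
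$$
-\int_u^t\frac{(t-v)^{q-1}(u-v)^{q-1}}{(q-1)!^2}\,dv=(-1)^q\frac{(t-u)^{2q-1}}{(2q-1)!}.
$$
This proves (a). The error terms in (13) and (14) now vanish. So (11) gives (b), and (12) with (4) gives (c).

*Step 4: existence.* If $L\succeq0$ and $Lb=\kappa$, then $\kappa=0$ or $b^\top\kappa>0$. So the stated condition is necessary. Conversely, take $L=0$ if $\kappa=0$. If $b^\top\kappa>0$, take the positive definite matrix
$$
L=\frac{\kappa\kappa^\top}{b^\top\kappa}+\mathrm{Id}-\frac{bb^\top}{b^\top b}.
$$
Let $X=x_0$, let $Z$ be centered with $k=\sigma^2(1+k_q)$, and let $\Lambda_I=\sigma^2|I|^{2q-1}L$. Since $d=2q$, (10) holds, and (13) gives (11). Hence (9) holds. The error is then centered and independent of the data, so the estimate is the posterior mean. The model is nontrivial by (14). ∎

**Corollary.** *No noise-free model with invertible Gram matrices has RK means on all meshes. With positive definite noise, some explicit method of order $2q$ has such a model for every $q\ge2$.*

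*Proof.* Suppose there is no noise. If $J=0$, then $k$ has finite rank. Otherwise (b) and (3) give $c_*=1$, so each interior mesh point is observed twice. In both cases a Gram matrix is singular.

For the second claim, take the $q$-point Gauss rule if $q$ is even, adding $0$ with weight zero. Take the $(q+1)$-point Lobatto rule if $q$ is odd. Both have $d=2q$ and at least two interior abscissae with positive weights. Their classical remainder formulas [11] give $K_{2q}\ge0$ for Gauss and $K_{2q}\le0$ for Lobatto. By Lemma 3 in Supplement B, $K_{2q}$ has at most one interior zero. Hence $b^\top\kappa>0$. The sweeps in the proof of Theorem 2, with $p=2q$ and any auxiliary points, add only stages of weight zero. ∎

### 3.6 Some observations

Inner stages cannot all lie at the posterior mean of a continued method. For $\dot x=2t$ and $q\ge2$, that mean is the exact solution once $q$ slopes have been observed. The second stage of an explicit method is an Euler step, and misses it.

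The upper bound in Theorem 2 depends little on the requirement of distinct times. Suppose repeated observations were allowed and averaged. For fields $f(t)$ they agree, so the same proof shows that $d\ge2q$ implies $\kappa=0$. Then (4) gives $d=2q$, and at most one order could be gained.

The constant-step solvers can be run as Kalman filters, at cost linear in $N$, by sorting the observations within each step. For fixed $\sigma$ and fixed end time, the standard deviation in (5) is of order $h^q$, while the global error is $O(h^{2q-1})$. The error bar is thus asymptotically conservative on smooth problems.

## 4 Examples

**Constant steps.** Solving (7) and (8) gives the method of Theorem 1, rounded to four digits:
$$
\begin{array}{c|ccc}
0&&&\\
0.3100&0.3100&&\\
0.8133&-0.4207&1.2341&\\ \hline
&0.0944&0.4699&0.4356
\end{array}
$$
It belongs to the family that [1] matches for one step with $q=3$. With $q=2$, this member is matched for all steps.

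**Variable steps.** The member of the same family with $u,v=\frac12\mp\frac{\sqrt3}{6}$ has $b=(0,\frac12,\frac12)$, $d=4$ and $\kappa=(0,1,1)\,u^4/24$. Step 4 above therefore works with independent noise,
$$\Lambda_I=\sigma^2|I|^3\,\frac{u^4}{12}\operatorname{diag}(0,1,1).$$
The posterior variance is $\sigma^2\sum h_n^5/4320$.

**Excluded methods.** By Theorem 3, no nontrivial model has the following methods [12] as its means on all meshes.

| Method | $d$ | Obstruction |
|---|---|---|
| Euler | 1 | $d$ odd |
| Two stages, order two, $c_2\notin\{2/3,1\}$ | 2 | $b^\top\kappa=-(1-c_2)^2/(4c_2)$ |
| Two stages, order two, $c_2=2/3$ | 3 | $d$ odd |
| Kutta's third-order method, classical RK4 | 4 | $R(t^4)=-1/120$ |
| The 3/8 rule | 4 | $R(t^4)=-1/270$ |
| Dormand-Prince, order five | 5 | $d$ odd |

## 5 Conclusions

Runge-Kutta means, a joint posterior and accumulating uncertainty are compatible. At constant step size, the noise-free integrated Wiener model provides all three up to order exactly $2q-1$. On arbitrary meshes, the same requirements force the integrated Wiener covariance and tie the variance to the error constant of the quadrature rule. We have not determined the least number of stages in Theorem 2, nor which other priors continue RK methods when only constant steps are required.

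---

# Supplementary Material

## A The limit $\tau\to\infty$

For $t\ge0$, the prior can be written as
$$x(t)=\sum_{j\le q}\beta_j\frac{t^j}{j!}+\sigma\int_0^t\frac{(t-u)^q}{q!}\,dB_u,$$
with $\beta$ independent of the integral. The covariance of $\beta$ is $\Sigma_\tau=\tau D\Sigma_1D$, where $D=\operatorname{diag}(\tau^{q-j})$ and $\Sigma_1\succ0$. Its least eigenvalue tends to infinity.

A linear estimate $\omega_0x(0)+\sum_l\omega_l\dot x(\theta_l)$ of $x(N)$ has mean squared error
$$\delta(\omega)^\top\Sigma_\tau\delta(\omega)+\sigma^2\|G_\omega\|^2,$$
where $\delta(\omega)$ lists its errors on the functions $t^j/j!$, $j\le q$. The posterior mean minimizes this expression, and the minimum is the posterior variance.

The affine map $\omega\mapsto(\delta,G_\omega)$ is injective: $G_\omega$ determines the weights at positive times, and $\delta$ then determines the other two. If $Ns\ge q$, polynomial interpolation gives an $\omega$ with $\delta=0$. So the minima and the minimizers stay bounded as $\tau\to\infty$. Every limit point has $\delta=0$ and minimizes $\|G_\omega\|$ under that constraint. By injectivity this minimizer is unique, so the weights and the variance converge. The constraint $\delta=0$ says that $\omega_0=1$ and that the rule is exact for degrees below $q$.

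## B Quadrature rules whose kernels vanish at their knots

### B.1 Counting zeros

This is the usual Rolle argument for monosplines.

**Lemma 3.** *Let $2\le j\le d$, and let the rule have $g$ distinct abscissae in $[0,1)$, including $0$. Then $K_j$ has at most $2g-j+1$ zeros in $[0,1)$. If $1$ is not an abscissa, it has at most $2g-j$.*

*Proof.* Each kernel is piecewise a nonzero polynomial, so it has finitely many zeros. Suppose $K_j$ has $z$ zeros in $[0,1)$. It also vanishes at $1$, so $K_{j-1}$ changes sign at least $z$ times in $(0,1)$. If $j-1\ge2$, then $K_{j-1}$ has a further zero at $0$. Iterating, $K_1$ changes sign at least $z+j-2$ times in $(0,1)$.

But $K_1$ consists of $g$ linear pieces, so it changes sign at most $2g-1$ times. If $1$ is not an abscissa, the last piece is $1-u$, and the bound is $2g-2$. ∎

### B.2 Proof of Lemma 2

We use the following theorem on principal representations [13, Ch. II]. A *Chebyshev space* of dimension $2r-1$ is a space of continuous functions on $[0,1]$ whose nonzero elements have at most $2r-2$ zeros. The *index* of a finitely supported positive measure counts interior atoms as $1$ and endpoint atoms as $1/2$.

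> Every such measure that agrees with Lebesgue measure on the space has index at least $r-\frac12$. Exactly one of them has index $r-\frac12$ and an atom at $0$.

Applying this theory to splines with fixed knots by smoothing is classical; see [14]. Here the knots must also reproduce the atoms.

In this section put $n=2q$, $r=n-1+\ell$ and $m=r-1+\ell$. Note that $m=n-2+2\ell$ is even. Define
$$S_u(t)=(t-u)_+^{n-1}-(1-u)t^{n-1}.$$
Then (6) is $M(u)=R(S_u)/(n-1)!$, and $S_0=S_1=0$ on $[0,1]$.

*Step 1: a rule for given knots.* Let $0<\xi_1<\dots<\xi_m<1$. Let $V_\xi$ be the span of $1,t,\dots,t^{n-2}$ and $S_{\xi_1},\dots,S_{\xi_m}$. Its dimension is $n-1+m=2r-1$.

For $S\in V_\xi$, the function $S^{(n-2)}$ is continuous, has $m+1$ linear pieces, and takes equal values at $0$ and $1$. Since $m+1$ is odd, it changes sign at most $m$ times. Each integration adds at most one sign change, so $S$ has at most $m+n-2=2r-2$.

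For $0<\epsilon<1$, define
$$
T_\epsilon S(t)=\frac{\int_0^1e^{-(t-y)^2/\epsilon}S(y)\,dy}{\int_0^1e^{-(t-y)^2/\epsilon}\,dy}.
$$
If $S\ne0$ has $\nu$ sign changes, then $T_\epsilon S$ has at most $\nu$ zeros. Otherwise $S(y)e^{-y^2/\epsilon}$ would be orthogonal to $\nu+1$ distinct real exponentials. Some combination of these has simple zeros at the sign changes of $S$ and no other zeros, which is a contradiction.

So $T_\epsilon V_\xi$ is a Chebyshev space of dimension $2r-1$, and it contains the constants. The quoted theorem gives a unique probability measure that is exact on it and has atoms $0=\gamma_1<\gamma_2<\dots<\gamma_r<1$.

The map $\Gamma_\epsilon:\xi\mapsto(\gamma_2,\dots,\gamma_r)$ is continuous. Indeed, along a sequence of knots converging to $\xi$, any limit of these measures is exact on $T_\epsilon V_\xi$. It is supported on $0$ and at most $r-1$ other points. By the lower bound on the index, it is the unique measure for $\xi$.

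*Step 2: a fixed point.* Let $\Delta$ be the closed simplex $0\le\gamma_2\le\dots\le\gamma_r\le1$, and put $\gamma_1=0$, $\gamma_{r+1}=1$. Of the $r$ gaps $[\gamma_i,\gamma_{i+1}]$, call the first $\ell$ *marked*. The other $n-1$, which include the last, are *unmarked*.

Let $\Xi(\gamma)\in\mathbb R^m$ be the ordered list of $\gamma_2,\dots,\gamma_r$ and the midpoints of the marked gaps. The points
$$\xi_j(\gamma)=(1-\epsilon)\,\Xi_j(\gamma)+\frac{\epsilon j}{m+1}$$
are strictly increasing in $(0,1)$. By Brouwer's theorem, $\gamma\mapsto\Gamma_\epsilon(\xi(\gamma))$ has a fixed point $\gamma^\epsilon\in\Delta$. Let $R_\epsilon$ be the remainder of its rule. Then
$$M_\epsilon(u)=\frac{R_\epsilon(T_\epsilon S_u)}{(n-1)!}$$
vanishes at the $m+2$ distinct points $0,\xi_1(\gamma^\epsilon),\dots,\xi_m(\gamma^\epsilon),1$.

*Step 3: the limit.* Along a sequence $\epsilon\to0$, the atoms and weights converge. The limit is a rule with nonnegative weights, abscissae $\gamma\in\Delta$ and $d\ge n-1$.

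Since $n\ge4$, the functions $S_u$, $\partial_uS_u$ and $\partial_u^2S_u$ are Lipschitz in $t$, uniformly in $u$. On such a family $T_\epsilon$ converges uniformly to the identity. Hence $M_\epsilon\to M$ in $C^2[0,1]$, where $M$ is (6) for the limit rule.

So $M$ vanishes at all $\gamma_i$ and at the marked midpoints. By Rolle's theorem, $M'$ also vanishes at any gap that has collapsed to a point. At a collapsed marked gap three zeros have merged, so $M''$ vanishes there too.

*Step 4: no gap collapses.* Let $g$ gaps have positive length, $g_0$ of them unmarked. Then $g$ is the number of distinct abscissae in $[0,1)$. View $M$ as a $C^2$ function on the circle $\mathbb R/\mathbb Z$. The abscissae and marked midpoints give it $2g-g_0$ distinct zeros.

Suppose some gap has collapsed. Then $M'$ vanishes at one of these zeros, and also strictly between each consecutive pair. So it has at least $2g-g_0+1$ zeros. The function $M''=K_{n-2}$ changes sign strictly between consecutive zeros of $M'$. There are two cases.

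- *An unmarked gap has collapsed.* Then $g_0\le n-2$, so $K_{n-2}$ has at least $2g-n+3$ sign changes on the circle. This bound is odd and the number of sign changes is even. So there are at least $2g-n+4$ zeros, whereas Lemma 3 allows $2g-n+3$.
- *Only marked gaps have collapsed.* Then $g_0=n-1$, which gives $2g-n+2$ zeros of $K_{n-2}$ strictly between the zeros of $M'$. The collapsed gap gives one more. The last gap has not collapsed, so $1$ is not an abscissa, and Lemma 3 allows only $2g-n+2$.

Both cases are impossible. Hence $0=\gamma_1<\dots<\gamma_r<1$, and the $\ell$ marked midpoints are the further zeros. ∎
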